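\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb N}
\newcommand{\op}[1]{\mathsf{#1}}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\val}{val}

\title{Wait-Free Implementability of Finite Objects\\ Is Undecidable for Two Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An object type specifies a shared data structure by a sequential state machine.
The basic synthesis question of shared-memory computing is whether a given type has a wait-free linearizable implementation from read/write registers.
For one-shot tasks with two processes, the analogous question is decidable.
We prove that for long-lived objects it is undecidable, already for two processes and finite deterministic types.
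A type may offer different operations to the two processes, and registers are unbounded.

The problem is $\Sigma^1_1$-hard, and its lock-free variant is $\Sigma^1_1$-complete.
Consequently, some finite deterministic type has a wait-free implementation but no computable one.
Another can be implemented for every bounded number of operations, but not for unboundedly many.

The picture changes when the order of operations must be fixed online.
We characterize the deterministic two-process types that have a lock-free strongly linearizable implementation, by a condition that is decidable in polynomial time for finite types.
For deterministic two-process types whose state can be read, this gives a dichotomy: each either solves consensus or has a wait-free strongly linearizable implementation from registers.
\end{abstract}

\section{Introduction}

A concurrent object is usually specified by its sequential behavior.
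An implementation is linearizable if every operation appears to take effect at a single instant~\cite{HW90}, and wait-free if every operation finishes regardless of the speed of the other processes~\cite{Her91a}.
Since read/write registers are the basic form of shared memory, one would like a procedure that takes a specification and either produces such an implementation from registers or reports that there is none.

For one-shot tasks, this question is well understood.
Registers do not solve consensus~\cite{FLP85,LAA87}.
Biran, Moran, and Zaks~\cite{BMZ90} showed that solvability with one crash reduces to graph connectivity, so wait-free solvability of finite two-process tasks is decidable.
For more processes, solvability is a topological property~\cite{HS99}, and it is undecidable from three processes on~\cite{GK99,HR97}.

Less is known about objects that can be used indefinitely.
Aspnes and Herlihy~\cite{AH90} implemented the types in which any two operations commute or one overwrites the other, and Anderson and Moir~\cite{AM93} studied how far such conditions are necessary.
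Ruppert~\cite{Rup00} determined the consensus power of readable types.
In general, inability to solve consensus does not imply implementability.
Herlihy~\cite{Her91b} showed this with objects based on approximate agreement, and Daian, Losa, Afek, and Gafni~\cite{DLAG18} gave deterministic examples for three or more processes.
Jayanti and Toueg~\cite{JT92} proved implementability undecidable for types with infinitely many states, which store the configuration of a Turing machine.
To our knowledge, the case of finite types and two processes has remained open.

Recently, Bollig, Bouyer-Decitre, F\"ugger, Ghosh, Nowak, and Sznajder~\cite{BBF26} showed that two processes suffice for undecidability when the specification concerns an infinite execution.
They study synthesis from linear temporal logic in the lossy-link model, where at least one of two messages arrives in each round.
The possible views after $r$ rounds form a path with $3^r$ edges, and their formula stores a counter in the fraction of edges that are marked.

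The lossy link solves the same tasks as two-process wait-free memory~\cite{AG15}, which suggests asking whether their phenomenon occurs for ordinary objects.
Their encoding does not carry over.
It constrains the outputs of every round and refers to the messages delivered in it.
An object type sees neither rounds nor memory accesses.
An implementation may take as many steps as it likes, and so may subdivide the path of views at will.
We show that the problem is undecidable nevertheless, and we identify two natural settings in which it becomes easy.

\subsection{Our Results}

All types in this paper are deterministic and have two processes.
Each process has its own set of operations, so the effect of a call may depend on the caller, as it does for single-writer snapshots or load-linked/store-conditional.
Implementations use unbounded read/write registers, and they need not be computable unless we say so.

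\begin{theorem}\label{thm:main}
It is $\Sigma^1_1$-hard to decide whether a finite deterministic two-process type has a wait-free linearizable implementation from registers.
For lock-free implementations, the problem is $\Sigma^1_1$-complete.
Both problems remain undecidable if the implementation is required to be computable.
\end{theorem}

In comparison, a solvable finite task has a finite protocol, for any number of processes, so task solvability is recursively enumerable.
By Theorem~\ref{thm:main}, neither implementability of objects nor its failure can be characterized by finite checkable certificates.
The theorem also yields finite objects with unexpected properties.

\begin{corollary}\label{cor:strange}
There are finite deterministic two-process types $T$ and $T'$ such that:
\begin{enumerate}
\item $T$ has a wait-free linearizable implementation from registers, but no lock-free one that is computable, or even hyperarithmetical.
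\item $T'$ has no lock-free linearizable implementation from registers, although for every $k$ it has a wait-free one for executions with at most $k$ operations. Copies of $T'$ and registers do not solve two-process consensus.
\end{enumerate}
\end{corollary}

Our reduction exploits the freedom to choose a linearization in hindsight.
Strong linearizability, introduced by Golab, Higham, and Woelfel~\cite{GHW11} to preserve the behavior of randomized programs, removes this freedom.
Possibility and impossibility are known for a number of particular objects~\cite{HHW12,DW15,ACE24}.
For two processes and lock-freedom, we treat all deterministic types at once, using a condition on pairs of operations given in Definition~\ref{def:mask}.

\begin{theorem}\label{thm:strong}
A deterministic two-process type has a lock-free strongly linearizable implementation from registers if and only if it is maskable.
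For finite types, this is decidable in polynomial time, and a computable implementation can be constructed in the positive case.
\end{theorem}

The reduction also needs a hidden state.
If both processes can read the state, then consensus is the only obstruction.

\begin{theorem}\label{thm:readable}
Let $T$ be a readable deterministic two-process type.
If $T$ is maskable, it has a wait-free strongly linearizable implementation with at most six register accesses per operation.
Otherwise, one object of type $T$ in a suitable state, together with registers, solves two-process consensus, and $T$ has no lock-free linearizable implementation from registers.
\end{theorem}

\subsection{Our Techniques}

\paragraph{A finite object with infinitely many addresses}
We construct a tape on which the processes jointly spell out an address of unbounded length.
Either process can finish the address if the other stops.
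Conflicting letters spoil the track on which they are written.
Tape contents form a semilattice, so registers implement the tape, while its observable behavior needs only finitely many states.

\paragraph{Impossibility of consensus fixes the answers}
Each address names a question about who won two earlier races.
Both processes can ask the same question, and they must then receive the same answer.
Since registers do not solve consensus, this answer is determined before they start asking.
One configuration of an implementation therefore holds an infinite table of answers.
Separating an operation from the retrieval of its result is a known way to express tasks as objects~\cite{CHQR19}.
Propagating agreement along a finite-state relation is the mechanism behind consensus game acceptors~\cite{BB15}.

\paragraph{Two races enforce arbitrary local constraints}
An execution reveals at most two entries of the table.
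Each revealed pair must be explained by some outcome of the races, but no single outcome has to explain the whole table.
This is the pattern known as contextuality~\cite{AB11}.
The first race forces the implementation to produce a nonconstant table.
In the second, selected entries must switch from $0$ to $1$ in a prescribed order along a finite path of executions.
This is impossible if the order has a cycle or arbitrarily long chains.
Cycles express the constraints of a tiling, and chains express recurrence.

\paragraph{Deferring an operation}
For the positive results, we group the memory accesses of the two processes into blocks, in such a way that a process is uncertain about at most one block.
When two operations collide, one is deferred.
The other process continues as though the deferred operation had gone first, and maskability keeps its responses correct.

\section{Model and Problem}

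\subsection{Types}

The processes are $1$ and $2$, and $\bar p:=3-p$.
A \emph{type} has a countable set of states, an initial state, and disjoint finite sets $O_1,O_2$ of operations.
Applying an operation $a$ in state $s$ produces a state $sa$ and a response $\rho(s,a)$.
We assume that every state is reachable.
The type is \emph{finite} if it has finitely many states, and it is then given by its transition table.
It is \emph{readable} if each $O_p$ contains an operation that returns the state without changing it.

\subsection{Implementations}

An \emph{implementation} consists of two deterministic machines with countably many states, which share countably many atomic registers holding natural numbers.
When process $p$ is idle, any operation of $O_p$ may be invoked.
While this operation is pending, $p$ has exactly one next step: a read, a write, or the response.
Local states persist between operations.
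An \emph{execution} interleaves the steps of the two processes arbitrarily.
Our impossibility proofs allow multi-writer registers, and our constructions use single-writer registers only.

An operation \emph{precedes} another if it responds before the other is invoked.
A \emph{linearization} of a finite execution is a sequence of all completed operations and some pending ones that respects precedence and, when applied to the initial state, gives the completed operations their actual responses.
Equivalently, each of these operations takes effect at a point of its own interval.

An implementation is \emph{linearizable} if every finite execution $E$ has a linearization $L(E)$.
It is \emph{strongly linearizable} if these can be chosen so that $L(E)$ is a prefix of $L(E')$ whenever $E$ is a prefix of $E'$.
It is \emph{lock-free} if every infinite execution contains infinitely many responses, and \emph{wait-free} if every process that takes infinitely many steps responds infinitely often.
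Wait-freedom implies lock-freedom.

\subsection{Indistinguishability}

Two finite executions are \emph{indistinguishable to $p$} if they end with the same register contents and the same local state of $p$.
We use the valency argument of~\cite{FLP85,LAA87} in the following form.
An execution of two programs is \emph{complete} if both have halted.

\begin{lemma}\label{lem:flp}
Consider two deterministic programs that communicate through registers and have no infinite execution.
Let $f$ be a function on their complete executions.
Suppose that any two executions indistinguishable to some process have complete extensions with the same value of $f$.
Then $f$ is constant.
In particular, if the programs output equal values in each complete execution, then they output the same value in all of them.
\end{lemma}

\begin{proof}
The tree of executions is finite by K\H{o}nig's lemma.
We show, from the leaves up, that $f$ is constant on the complete extensions of each execution $E$.
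This is immediate unless both processes have a next step, say $e_1$ and $e_2$.
If some $e_p$ is not a write, or if both steps write the same register, then $Ee_pe_{\bar p}$ and $Ee_{\bar p}$ are indistinguishable to $\bar p$.
Otherwise, $Ee_1e_2$ and $Ee_2e_1$ are indistinguishable to both processes.
In either case, the constant values below $Ee_1$ and $Ee_2$ coincide.

For the last assertion, take $f$ to be the common output.
A process that runs alone after two executions it cannot distinguish produces the same output in both.
\end{proof}

\section{Proof Overview}

This section gives the constructions and the main intermediate statements.
Sections~\ref{sec:clocks} and~\ref{sec:undec} prove the undecidability results, and Section~\ref{sec:dec} proves the positive ones.

\subsection{Undecidability Result}

An instance of the \emph{recurring tiling problem} consists of a finite set $\Theta$, relations $H,V\subseteq\Theta^2$, and a tile $\theta^*\in\Theta$.
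A solution is a map $\tau\colon\NN^2\to\Theta$ such that
\[
(\tau(n,j),\tau(n,j+1))\in H
\quad\text{and}\quad
(\tau(n,j),\tau(n+1,j))\in V
\]
for all $n,j$, and $\tau(0,j)=\theta^*$ for infinitely many $j$.
Existence of a solution is $\Sigma^1_1$-complete~\cite{Har85}.

\paragraph{Clock systems}
Let $K$ be a finite set of \emph{kinds}.
An element $(k,n,j)$ of $K\times\NN^2$ has \emph{position} $(n,j)$ and \emph{level} $n$.
A relation on such elements is \emph{local} if it relates $(k,n,j)$ to $(k',n',j')$ only when $|n-n'|\le1$ and $|j-j'|\le1$, and if membership depends only on $k$, $k'$, $n-n'$, $j-j'$, and which of $n,n',j,j'$ are zero.
A local relation is thus given by a finite table.

\begin{definition}\label{def:clock}
A \emph{clock system} consists of a set $K\times\NN^2$ of \emph{clocks}, a \emph{sign} in $\{0,1\}$ for each kind, two distinct clocks $g_1,g_2$ at position $(0,0)$, a symmetric local relation of \emph{links}, and a local relation $\to$ of \emph{arcs}.
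Every arc joins clocks of equal level and opposite signs.

An \emph{assignment} $X$ gives each clock a value in $\{0,1\}$.
A clock is \emph{active} if its value equals its sign.
The assignment is \emph{admissible} if:
\begin{itemize}
\item[(A1)] linked clocks have equal values;
\item[(A2)] for every $n$ there is an $m(n)\geq1$ such that every directed walk through active clocks of level $n$ has at most $m(n)$ clocks, counted with repetition.
\end{itemize}
\end{definition}

The two constant assignments are admissible, since under them no arc joins two active clocks.

\begin{lemma}\label{lem:tiling}
From a recurring tiling instance one can compute a clock system with the following properties.
If the instance has a solution $\tau$, there is an admissible $X$ with $X(g_1)=1$ and $X(g_2)=0$, and both $X$ and the bounds $m(n)$ are computable from $\tau$.
If it has no solution, every admissible $X$ satisfies $X(g_1)=X(g_2)$.
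\end{lemma}

We now turn a clock system $\mathcal C$ into a type $T(\mathcal C)$.
Its state consists of two bits $c,d$, which are initially undefined and are set at most once, a \emph{stage} $\sigma_p\in\{0,\dots,5\}$ for each process, initially $0$, a tape $M$, and a copy $M_p$ of the tape for each process.

\paragraph{Variables}
A clock $\kappa$ of sign $e$ has four \emph{variables} $x_\kappa,y_\kappa,y^0_\kappa,y^1_\kappa$.
The last three are its \emph{$y$-variables}, and process $e+1$ is their \emph{owner}.
A variable $w$ stands for a function $\alpha_w(c,d)$, and it is \emph{available} at certain stages:
\begin{center}
\begin{tabular}{l|l|l}
variable $w$ & $\alpha_w(c,d)$ & available when\\ \hline
$x_{g_p}$ & $c$ & $\sigma_p\ge2$\\
any other $x_\kappa$ & $c$ & $\sigma_1,\sigma_2\ge2$\\
$y_\kappa$ & $d$ if $c=e$, and $*$ otherwise & $\sigma_1,\sigma_2\ge2$ and $\sigma_{e+1}=5$\\
$y^b_\kappa$ & $1$ if $(c,d)=(e,b)$, and $0$ otherwise & $\sigma_1,\sigma_2\ge2$ and $\sigma_{e+1}=5$
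\end{tabular}
\end{center}
\emph{Compatibility} is the least reflexive and symmetric relation containing the pairs
\[
(x_\kappa,y_\kappa),\quad (y_\kappa,y^0_\kappa),\quad (y_\kappa,y^1_\kappa),\quad
(x_\kappa,x_\lambda)\text{ for linked }\kappa,\lambda,\quad
(y^0_\kappa,y^1_\lambda)\text{ for }\kappa\to\lambda .
\]
Variables are again triples $w=(k,n,j)$, over four times as many kinds, and compatibility is local.
The \emph{code} of $w$ is the infinite word
\[
\code(w):=\mathtt0^n\,\mathtt1\,k\,\mathtt0^j\,\#^\omega
\]
over a finite alphabet $\Sigma$.
A finite word \emph{names} $w$ if it is a prefix of $\code(w)$ and contains $\#$.

\paragraph{The tape}
A tape has a length $\ell$ and two \emph{tracks}, each of which is a word in $\Sigma^\ell$ or the symbol $\top$.
Initially, $M$, $M_1$, and $M_2$ have length $0$ and empty tracks.
The join $\vee$ of two tapes has the larger of their lengths.
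On each track it holds the longer word if one is a prefix of the other, and $\top$ in all other cases.
This operation is associative, commutative, and idempotent.
For $z\in(\Sigma\cup\{\top\})^2$, the tape $Mz$ is one position longer than $M$ and has $z_i$ appended to track $i$.
That track is $\top$ if it was $\top$ before or if $z_i=\top$.
A tape is \emph{primed at level $n$} if both tracks are words beginning with $\mathtt0^n\mathtt1$.

\paragraph{Operations}
Process $p$ has the following operations.
Where no response is mentioned, a fixed acknowledgment is returned.
\begin{itemize}
\item $\op{load}$ sets $M_p:=M$ and returns the length of $M$ modulo $2$.
\item $\op{store}(z)$ sets $M:=M\vee M_pz$.
\item $\op{query}$ changes nothing and returns a pair.
Its $i$-th component is $\alpha_w(c,d)$ if track $i$ of $M$ names an available variable $w$, and the other track is $\top$ or names a variable compatible with $w$.
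We then say that $w$ is \emph{answered}.
Otherwise, the component is $\bot$.
\item $\op{next}$ increments $\sigma_p$, except that it does nothing at stage $5$, and nothing at stage $2$ unless $M$ is primed.
At stage $0$, it also sets $c:=p-1$ if $c$ is undefined.
At stage $3$, it also sets $d:=p-1$ if $d$ is undefined.
\end{itemize}
A call of $\op{next}$ is a \emph{race operation} at stages $0$ and $3$, a \emph{publication} at stages $1$ and $4$, and a \emph{check} at stage $2$.
When a variable is available, the bits on which it depends are defined.

\begin{lemma}\label{lem:finite}
From $\mathcal C$ one can compute a finite type that gives the same responses as $T(\mathcal C)$ to every sequence of operations.
\end{lemma}

The two types have the same implementations, so we work with $T(\mathcal C)$ as described.
The reduction is correct by the next two lemmas.

\begin{lemma}\label{lem:sound}
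If $T(\mathcal C)$ has a lock-free linearizable implementation, then $\mathcal C$ has an admissible assignment with $X(g_1)\ne X(g_2)$.
\end{lemma}

\begin{lemma}\label{lem:complete}
If $\mathcal C$ has an admissible assignment with $X(g_1)=1$ and $X(g_2)=0$, then $T(\mathcal C)$ has a wait-free linearizable implementation, computable from $X$ and the bounds $m(n)$.
\end{lemma}

\subsection{Decidability Result}

Write $s\equiv_p t$ if every sequence of operations of $p$ gets the same responses from $s$ as from $t$.
We also need a weaker relation.
It says that the behavior of $p$ from state $t$ can be reproduced from state $u$, if a pending operation $a$ of $\bar p$ may be inserted at a moment chosen online, or never.

\begin{definition}\label{def:mask}
For $a\in O_{\bar p}$, let $\trianglelefteq_a$ be the greatest relation on states such that, whenever $t\trianglelefteq_a u$, every $b\in O_p$ satisfies at least one of the following:
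\begin{itemize}
\item[(I)] $\rho(t,b)=\rho(ua,b)$ and $tb\equiv_p uab$ \quad (insert $a$ now);
\item[(P)] $\rho(t,b)=\rho(u,b)$ and $tb\trianglelefteq_a ub$ \quad (postpone $a$).
\end{itemize}
An operation $b\in O_p$ \emph{masks} $a$ at $s$ if $\rho(sa,b)=\rho(s,b)$ and $sab\trianglelefteq_a sb$.
A type is \emph{maskable} if, for every state $s$ and all $a\in O_1$ and $b\in O_2$, one of $a,b$ masks the other at $s$.
\end{definition}

For a finite type, $\equiv_p$ and $\trianglelefteq_a$ are computed by starting with all pairs of states and repeatedly deleting pairs that violate the defining condition.
Maskability is therefore decidable in polynomial time.
Its necessity in Theorem~\ref{thm:strong} follows from Lemma~\ref{lem:flp}.
Its sufficiency follows from a single algorithm that works for all maskable types.

\section{Encoding Recurring Tilings in Clock Systems}\label{sec:clocks}

\begin{proof}[Proof of Lemma~\ref{lem:tiling}]
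At each position $(n,j)$, create clocks $G_1,G_2,Z,R$, and $P_\theta$ for $\theta\in\Theta$.
They have sign $0$ and no arcs, and we treat them as Boolean unknowns.
Link each $G_p(n,j)$ to its copies at the neighboring positions, and put $g_p:=G_p(0,0)$.
Link $R(n,j)$ to $R(n+1,j)$, and $R(0,j)$ to $P_{\theta^*}(0,j)$.
Under (A1), each $G_p$ is constant and $R(n,j)=P_{\theta^*}(0,j)$.

A \emph{test} for a literal $U=e$ is a clock of a new kind, with sign $e$, that is linked to $U$.
Under (A1), it is active exactly when the literal holds.
Join tests for $G_1=0$ and $G_2=1$ in a directed cycle of length two.
An active cycle violates (A2).
Hence an admissible assignment with $X(g_1)\neq X(g_2)$ has $G_1=1$ and $G_2=0$.
Call an assignment with these two values \emph{triggered}.

Consider a conjunction of literals whose positions differ from $(n,j)$ by at most one in each coordinate.
To \emph{forbid} it, place at $(n,j)$ a directed cycle through tests for its literals, inserting tests for $G_1=1$ and $G_2=0$ so that the signs alternate.
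Under a triggered assignment satisfying (A1), this cycle is active exactly when the conjunction holds.
By forbidding finitely many patterns, we require that exactly one $P_\theta$ holds at each position, that the chosen tiles respect $H$ and $V$, and that
\begin{equation}\label{eq:Z}
Z(0,0),\qquad Z(n,j)\Rightarrow Z(n+1,j+1),\qquad Z(n,j)\wedge\neg R(n,j)\Rightarrow Z(n,j+1).
\end{equation}
Finally, on each level $n$, add an infinite directed path through tests for
\[
Z(n,0)=1,\quad G_2(n,0)=0,\quad Z(n,1)=1,\quad G_2(n,1)=0,\quad\dots
\]
The construction uses finitely many kinds, and its links and arcs are local.

Suppose that an admissible assignment has $X(g_1)\ne X(g_2)$.
It is triggered, so it describes a tiling and satisfies~\eqref{eq:Z}.
Thus $Z(n,n)$ holds for every $n$.
If $R(n,j)$ failed for all $j\ge n$, the path on level $n$ would have an infinite active suffix, contrary to (A2).
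Hence $\theta^*$ occurs at arbitrarily large positions of row $0$.

Conversely, let $\tau$ be a solution, and let $f(0)<f(1)<\cdots$ list the $j$ with $\tau(0,j)=\theta^*$.
Take the triggered assignment that describes $\tau$, makes $Z(n,j)$ true exactly for $n\le j\le f(n)$, and extends along the links.
Any remaining clocks are isolated and receive the value $0$.
This assignment satisfies~\eqref{eq:Z}, so no cycle is active.
An active walk of level $n$ therefore either is shorter than one of the cycles or lies on the infinite path, where it has at most $2f(n)+3$ clocks.
\end{proof}

\section{Undecidability under Linearizability}\label{sec:undec}

\subsection{Properties of the Tape}

The tape $M$ only grows in the semilattice order.
A track can be extended or become $\top$, and it never recovers from $\top$.
Each $M_p$ is an earlier value of $M$.

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
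Keep $c$, $d$, and the stages.
Of $M$, keep its length modulo $2$ and which tracks are $\top$.
For each track that is a word, keep the state of a finite automaton that determines whether it names a variable and, if so, its kind and whether its position is $(0,0)$.
While both tracks are words, also keep the state of an automaton that reads them in parallel and determines whether the tape is primed and whether they name compatible variables.
This automaton exists because compatibility is local, so corresponding parts of the two codes end at most two positions apart.
These data determine all responses and the effect of $\op{next}$.

Of $M_p$, keep only whether it is as long as $M$ and, if it has a smaller length $k$, the letters at position $k+1$ on the tracks of $M$ that are words.
In the first case, $M\vee M_pz=Mz$.
The automata then read $z$, and each copy that was as long as $M$ records $z$.
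In the second case, $\op{store}(z)$ turns track $i$ into $\top$ if $z_i$ differs from the recorded letter, and changes nothing else.
A $\op{load}$ puts $M_p$ in the first case.
Thus these finitely many data can be maintained.
\end{proof}

\begin{lemma}\label{lem:pair}
In any sequence of operations of $T(\mathcal C)$, at most two distinct variables are answered, and they are compatible.
All successful checks find the tape primed at the same level, and every answered $y$-variable has this level.
\end{lemma}

\begin{proof}
A track names at most one variable over time.
If each track yields an answer at some time, then neither is $\top$ at the earlier of these times, so their variables are compatible.
After a successful check at level $n$, each track begins with $\mathtt0^n\mathtt1$ for as long as it is not $\top$.
A $y$-variable becomes available only after such a check.
\end{proof}

\subsection{From an Implementation to an Assignment}

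Fix a lock-free linearizable implementation of $T(\mathcal C)$.
Consider a finite execution in which only race operations and publications are pending or overlap other operations.
Then the tape, and the stages reached by the completed operations, do not depend on the linearization.
Call such an execution \emph{tidy} if both tracks of $M$ hold the same word $u$.
A variable is \emph{ready} after it if its code begins with $u$ and the completed operations have made it available.

We continue a tidy execution by running a \emph{client} at each process.
A client has a \emph{script} $z[1]z[2]\cdots$ over $(\Sigma\cup\{\top\})^2$.
The clients share two additional registers $N_1,N_2$, initially $|u|$.
Only $p$ writes $N_p$, so it obtains $N:=\max(N_1,N_2)$ with one read.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Client at process $p$}
\begin{enumerate}\itemsep0pt
\item Finish the pending operation, if any. Call $\op{next}$ a prescribed finite number of times.
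\item Call $\op{query}$. If its response is not $(\bot,\bot)$, halt with this result.
\item Set $k:=N$, and then $b:=\op{load}$.
\item Read $N$ again. If $N\ne k$, go to line 2.
\item If $b=k\bmod2$, call $\op{store}(z[k+1])$.
\item Set $N_p:=k+1$ and go to line 2.
\end{enumerate}
\end{minipage}}
\end{center}

A \emph{$(w,v)$-client on track $i$} is one whose script has $\code(w)$ on track $i$, and either $\code(v)$ or $\top^\omega$ on the other track.

\begin{lemma}\label{lem:client}
Let $w$ be ready after a tidy execution $E$, and let $v$ be a compatible variable whose code also begins with $u$.
Let both processes continue $E$ with $(w,v)$-clients on track $i$.
Then every execution is finite, and the $i$-th component of each result is $\alpha_w(c,d)$, where $c,d$ are the bits in any linearization.
This value depends neither on the execution nor on the choice of the two clients.
\end{lemma}

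\begin{proof}
Fix a finite execution and linearization points for it, and let $\ell$ be the current length of $M$.
We show by induction on time that $N\le\ell\le N+1$, and that $M_p$ has length $k$ whenever $p$ calls $\op{store}$ in line~5.
The value $N$ never decreases.
If $p$ passes line~4, then $N=k$ throughout its $\op{load}$.
The loaded length is therefore $k$ or $k+1$, and $b$ tells which.
In the first case, the $\op{store}$ replaces $\ell$ by $\max(\ell,k+1)\le N+1$.
In both cases, $\ell\ge k+1$ when line~6 is executed.
This proves the claim.

It follows that track $i$ is always a prefix of $\code(w)$, and that the other track is $\top$ or a prefix of $\code(v)$.
Since $w$ is available, every response other than $(\bot,\bot)$ answers $w$ on track $i$.
Every query returns such a response once $N$ has reached the first $\#$ of both codes.
Each pass through the loop that does not halt ends with $N>k$.
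The clients therefore invoke a bounded number of operations, and lock-freedom excludes an infinite execution.

The bits $c,d$ never change once set, so the two results agree in component $i$.
By Lemma~\ref{lem:flp}, this component is the same in all executions of the given clients.
It can thus be obtained by running either client alone.
Replacing one client at a time shows that it does not depend on their choice.
\end{proof}

The script with $\top^\omega$ on the other track is allowed for every $v$, so the value in Lemma~\ref{lem:client} does not depend on $v$.
It does not depend on $i$ either: a client running alone with $\code(w)$ on both tracks obtains two equal components.
We denote it by $\val(E,w)$.

Suppose that $E$ is tidy, has no pending operation, and has $u=\varepsilon$.
Let $E^{(n)}$ be its extension in which process $1$ alone makes $n+1$ passes through lines 2--6, with a script beginning with $\mathtt0^n\mathtt1$ on both tracks.
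This execution is tidy, and its tape is primed at level $n$.

\begin{lemma}\label{lem:val}
Let $w$ be ready after a tidy execution $E$.
\begin{enumerate}
\item[(a)] If $v$ is ready and compatible with $w$, then some linearization of an extension of $E$ has bits $c,d$ with $\val(E,w)=\alpha_w(c,d)$ and $\val(E,v)=\alpha_v(c,d)$.
\item[(b)] If $w$ is ready after a tidy $E'$ with the same tape, and $E,E'$ are indistinguishable to some process, then $\val(E',w)=\val(E,w)$.
\item[(c)] If a tidy $E'$ extends $E$ by steps of $\op{next}$ operations only, then $\val(E',w)=\val(E,w)$.
\item[(d)] If $E^{(n)}$ is defined and $w$ has level $n$, then $\val(E^{(n)},w)=\val(E,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), run one client alone with $\code(w)$ on the first track and $\code(v)$ on the second.
It is both a $(w,v)$-client on track $1$ and a $(v,w)$-client on track $2$.
For (b), let the process that cannot distinguish the executions run the same client alone after each.
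For (c), put the additional calls of $\op{next}$ into line~1 of the clients.
Some execution of these clients passes through $E'$, and from there on they are clients for $E'$.
For (d), the solo run of process $1$ with $\code(w)$ on both tracks passes through $E^{(n)}$ and continues as a solo client for $E^{(n)}$.
\end{proof}

We next obtain a path of executions, which takes the place of the path of views in~\cite{BBF26}.
We have no control over its length, and we use only that it is finite.

\begin{lemma}\label{lem:chain}
Let $E$ be tidy, with no pending operation and with both stages equal to $0$ or both equal to $3$.
Let each process call $\op{next}$ twice, and let $W_p$ be the set of variables that are ready as soon as $p$ has done so.
There are complete executions $F_0,\dots,F_m$ of these programs such that:
\begin{itemize}
\item in $F_0$, process $1$ finishes before process $2$ starts, and in $F_m$ the reverse holds;
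\item for each $i<m$, there is a $p$ with $\val(F_i,w)=\val(F_{i+1},w)$ for all $w\in W_p$.
\end{itemize}
\end{lemma}

\begin{proof}
All executions of these programs are tidy, and they are finite by lock-freedom.
Join two complete executions by an edge if their values agree on $W_1$ or on $W_2$.
Let $f$ map each complete execution to its connected component.
Given two executions indistinguishable to $p$, let $p$ finish alone in both.
The resulting values agree on $W_p$ by Lemma~\ref{lem:val}(b).
They still agree after $\bar p$ finishes, by Lemma~\ref{lem:val}(c).
Lemma~\ref{lem:flp} shows that the graph is connected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Apply Lemma~\ref{lem:chain} to the empty execution.
Here $x_{g_p}\in W_p$.
By Lemma~\ref{lem:val}(a), the values of $(x_{g_1},x_{g_2})$ are $(0,0)$ at one end of the path and $(1,1)$ at the other.
Each edge changes at most one of them, so they differ at some execution $F$ on the path.
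Put $X(\kappa):=\val(F,x_\kappa)$.
Then $X(g_1)\ne X(g_2)$, and (A1) holds by Lemma~\ref{lem:val}(a).

To prove (A2), fix $n$.
Extend $F^{(n)}$ by a check of process $1$ and then a check of process $2$.
Both succeed.
Apply Lemma~\ref{lem:chain} to the resulting execution, obtaining $F_0,\dots,F_m$.
Now $W_p$ contains the $y$-variables of level $n$ owned by $p$.
By Lemma~\ref{lem:val}(c,d), we have $\val(F_i,x_\kappa)=X(\kappa)$ for all $i$ and all clocks $\kappa$ of level $n$.

Let $\kappa$ be an active clock of level $n$.
Lemma~\ref{lem:val}(a), applied to $(x_\kappa,y_\kappa)$, gives $\val(F_i,y_\kappa)\in\{0,1\}$.
Applied to $(y_\kappa,y^b_\kappa)$, it gives
\begin{equation}\label{eq:y}
\val(F_i,y^b_\kappa)=1\iff\val(F_i,y_\kappa)=b .
\end{equation}
Precedence forces $d=0$ in all extensions of $F_0$, and $d=1$ in all extensions of $F_m$.
So there is a least index $i(\kappa)$ at which $y_\kappa$ has value $1$, and $1\le i(\kappa)\le m$.

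Let $\kappa\to\lambda$ be an arc between active clocks of level $n$.
At index $i(\lambda)$, the variable $y^1_\lambda$ has value $1$.
No pair $(c,d)$ gives the value $1$ to both $y^0_\kappa$ and $y^1_\lambda$, so $y^0_\kappa$ has value $0$ there.
By~\eqref{eq:y}, we get $i(\kappa)\le i(\lambda)$.
Equality is impossible, because $y_\kappa$ and $y_\lambda$ have different owners and cannot change across the same edge.
Thus $i(\cdot)$ strictly increases along active walks of level $n$, and these have at most $m$ clocks.
\end{proof}

\subsection{From an Assignment to an Implementation}

We implement the races by approximate agreement, using the position rule for the subdivided edge from~\cite{BBF26}.
In the procedure $\op{Race}(r)$, process $p$ starts with $t:=p-1$ and performs $r$ rounds, each with a fresh pair of registers.
In a round, it writes $t$ and then reads the other process's register.
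It sets $t:=3t$ if that register is empty, and $t:=t+2t'$ if it contains $t'$.

If both processes complete a round, at least one of them sees the other.
By induction, their values then differ by exactly $1$.
If process $1$ finishes before process $2$ starts, the results are $0$ and $1$.
In the reverse case, they are $3^r-1$ and $3^r$.
For $r=1$, the possible pairs of results are $(0,1)$, $(2,1)$, and $(2,3)$.

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
\emph{The algorithm.}
Each process keeps its stage and its tape copy locally.
In a register of its own, it keeps the join of all tapes it has stored, together with its published race results.
The tape $M$ is the join of the tapes in these two registers.
A $\op{store}$ or a publication is one write.
A $\op{load}$, a check, or a $\op{query}$ is one read.
The first race operation of $p$ runs $\op{Race}(1)$, with result $s_p$.
The second runs $\op{Race}(r)$ on new registers, with result $t_p$.
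Here $r$ is least with $3^r\ge m(n)+2$, where $n$ is the level found by the successful check of $p$.
By Lemma~\ref{lem:pair}, both processes use the same $r$.
The algorithm is wait-free.
It remains to say what a query returns for an answered variable.

Let $\xi$ be the constant assignment $0$, the assignment $X$, or the constant assignment $1$, according as $(s_1,s_2)$ is $(0,1)$, $(2,1)$, or $(2,3)$.
Since $X(g_1)=1$ and $X(g_2)=0$, the value $\xi(g_p)$ is determined by $s_p$ alone.
For a clock $\kappa$ active under $\xi$, let $h(\kappa)$ be the largest number of clocks on an active walk ending at $\kappa$.
For an inactive clock, put $h(\kappa):=1$.
On level $n$, we have $1\le h(\kappa)\le m(n)$.
If $p$ owns $y_\kappa$, put
\[
d_\kappa:=1\text{ if }t_p>h(\kappa),\qquad d_\kappa:=0\text{ otherwise}.
\]
The answer for $x_\kappa$ is $\xi(\kappa)$, and the answer for a $y$-variable $w$ of $\kappa$ is $\alpha_w(\xi(\kappa),d_\kappa)$.
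Whenever a variable is available, the results needed for its answer have been published.

\smallskip\noindent\emph{Linearization points.}
Fix a finite execution.
Linearize each operation that consists of one register access at that access, and each $\op{next}$ at stage $5$ anywhere in its interval.
The placement of race operations within their intervals affects neither the tape nor availability.
So all responses are correct, except possibly the answers for variables.

Let $C$ contain $p-1$ if $p$ has invoked its first race operation and this operation is not preceded by the first race operation of $\bar p$.
Define $D$ in the same way for the second race.
Overlapping operations can be placed in either order, so we can realize any $c\in C$ and, independently, any $d\in D$.

If a variable of $\kappa$ is answered, then $\xi(\kappa)\in C$.
This is trivial for $C=\{0,1\}$.
Otherwise, one process finished the first race before the other started, and $\xi(\kappa)$ is the corresponding constant.
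Likewise, if a $y$-variable of $\kappa$ is answered, then $d_\kappa\in D$.
Indeed, $\kappa$ has level $n$ by Lemma~\ref{lem:pair}.
So $D=\{0\}$ gives $t_p\le1\le h(\kappa)$, and $D=\{1\}$ gives $t_p\ge3^r-1>h(\kappa)$.

\smallskip\noindent\emph{Choosing the winners.}
By Lemma~\ref{lem:pair}, we need only explain the answers for one variable or for two compatible variables.
For one or two $x$-variables, take $c=\xi(\kappa)$ for one of their clocks and use (A1).
For variables of a single clock $\kappa$ that include a $y$-variable, take $(c,d)=(\xi(\kappa),d_\kappa)$.

The remaining case is a pair $y^0_\kappa,y^1_\lambda$ with $\kappa\to\lambda$.
Let $e$ be the sign of $\kappa$.
The first variable is $1$ only at $(c,d)=(e,0)$, and the second only at $(1-e,1)$.
Put $o_\kappa:=(\xi(\kappa),d_\kappa)$ and $o_\lambda:=(\xi(\lambda),d_\lambda)$.
Both lie in $C\times D$.
\begin{itemize}
\item The answers are not both $1$.
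Otherwise both clocks would be active, so $h(\lambda)\ge h(\kappa)+1$.
Since $|t_1-t_2|=1$, the equality $d_\lambda=1$ would imply $d_\kappa=1$, a contradiction.
\item If the answers are $(1,0)$, take $o_\kappa$. If they are $(0,1)$, take $o_\lambda$.
\item If they are $(0,0)$, we need $(e,1)$ or $(1-e,0)$ to lie in $C\times D$.
If neither $o_\kappa$ nor $o_\lambda$ is one of these pairs, then $o_\kappa=(1-e,1)$ and $o_\lambda=(e,0)$.
In that case, $C=D=\{0,1\}$.
\end{itemize}
Thus every finite execution has a linearization.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:tiling}--\ref{lem:complete} give a computable map from recurring tiling instances to finite types.
A solvable instance yields a type with a wait-free linearizable implementation.
An unsolvable instance yields a type with no lock-free one.
Both problems are therefore $\Sigma^1_1$-hard.

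An implementation can be coded by a function $\NN\to\NN$, and linearizability is an arithmetical property of this function.
By K\H{o}nig's lemma, lock-freedom says that every finite execution has only finitely many extensions without a further response.
This is arithmetical as well, so the lock-free problem is in $\Sigma^1_1$.

For computable implementations, we use the theorem of Gurevich and Koryakov~\cite{GK72}: no decidable set separates the tile sets that tile the plane periodically from those that do not tile it at all.
A periodic tiling gives a computable solution for some choice of $\theta^*$, and hence a computable wait-free implementation.
A tile set that does not tile the plane does not tile $\NN^2$ either, by compactness, so no choice of $\theta^*$ gives a lock-free implementation.
Deciding either problem for each $\theta^*$ would thus separate the two classes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strange}]
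Let $S$ be the set of solvable instances.
Being $\Sigma^1_1$-complete, it is not $\Pi^1_1$, and in particular not arithmetical.

The instances whose type has a hyperarithmetical lock-free linearizable implementation form a subset of $S$.
This subset is $\Pi^1_1$, because $\Pi^1_1$ is closed under existential quantification over hyperarithmetical functions~\cite{Sac90}.
So it is a proper subset, which gives $T$.

A wait-free implementation for at most $k$ operations has a finite tree of executions, so one can be found by exhaustive search if it exists.
The instances whose type has one for every $k$ therefore form a $\Pi^0_2$ superset of $S$.
This superset is proper, which gives $T'$.
A wait-free binary consensus protocol using copies of $T'$ also has a finite tree of executions.
It applies boundedly many operations to each copy, including those needed to reach the starting state of that copy.
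Replacing the copies by their bounded-use implementations would solve consensus with registers alone.
\end{proof}

\section{Decidability under Strong Linearizability}\label{sec:dec}

\subsection{Maskability Is Necessary}

\begin{lemma}\label{lem:necessary}
A type with a lock-free strongly linearizable implementation is maskable.
\end{lemma}

\begin{proof}
Let $L$ witness strong linearizability, and fix a state $s$ and operations $a\in O_1$, $b\in O_2$.
Reach $s$ by a sequential execution, whose operations we omit from the linearizations below.
Then let the processes perform $a$ and $b$.
Each complete execution is linearized as $ab$ or as $ba$, and both occur.
By Lemma~\ref{lem:flp}, there are executions $E,E'$, indistinguishable to some process, such that all complete extensions of $E$ give $ab$ and all those of $E'$ give $ba$.
By symmetry, assume that this process is $2$.
We show that $b$ masks $a$.

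For $\gamma\in O_2^*$, obtain $E_\gamma$ and $E'_\gamma$ by letting process $2$ alone finish $b$ and then perform $\gamma$.
It receives the same responses in both.
By the prefix property, $L(E_\varepsilon)=ab$, and hence $L(E_\gamma)=ab\gamma$.
Similarly, $L(E'_\gamma)$ is $b\gamma$, possibly with $a$ inserted somewhere after the initial $b$.
In particular, $\rho(sa,b)=\rho(s,b)$.

Let $\mathcal R$ consist of the pairs $(sab\gamma,sb\gamma)$ such that $L(E'_\gamma)$ begins with $b\gamma$.
It contains $(sab,sb)$.
Take such a $\gamma$ and any $b'\in O_2$.
Then $L(E'_{\gamma b'})$ begins with $b\gamma b'$ or equals $b\gamma ab'$.
In the first case, (P) holds for $b'$ with $\mathcal R$ in place of $\trianglelefteq_a$.
In the second case, all further linearizations extend $b\gamma ab'$, so the equality of responses gives (I).
Hence $\mathcal R$ is contained in $\trianglelefteq_a$.
\end{proof}

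\subsection{An Algorithm for Maskable Types}

Fix a maskable type.
Each process has one register and executes an operation by making \emph{attempts}.
In an attempt, it writes its whole local history, including the current invocation, and then reads the other register.
From now on, ``operation'' means a particular invocation.
We define a linearization from the pattern of attempts, and then say when an operation returns.

\paragraph{Schedules}
For attempts $A,B$ of different processes, write $A\prec B$ if $A$ has performed its read and $B$ had not yet written at that time.
We allow $B$ to be a future attempt.
The relations $A\prec B$ and $B\prec A$ exclude each other.

The \emph{schedule} of a finite execution is a sequence of blocks, built as follows.
Let $A,B$ be the first attempts of the two processes that have not been placed.
Append $\{A\}$ if $A\prec B$, and $\{B\}$ if $B\prec A$.
If neither holds and both have written, append $\{A,B\}$.
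Otherwise, stop.
Every finished attempt is placed.
Extending the execution only extends the schedule, since a read that follows both writes creates no relation $\prec$ between $A$ and $B$.

\paragraph{Linearizing a schedule}
We scan the blocks and build a sequence $\Lambda$ of operations.
Let $u$ be the state it currently leads to.
We also keep at most one \emph{record} $(a,t)$, where $a$ is a deferred operation outside $\Lambda$ and $t\trianglelefteq_a u$.
From each block, first discard the attempts whose operation is already in $\Lambda$.
Then apply the following rules, where (I) refers to Definition~\ref{def:mask} with the current $t$ and $u$.
\begin{itemize}
\item[(R1)] One attempt remains, for $b$, and the other process has no record.
Append $b$ and delete any record.
\item[(R2)] One attempt remains, for $b$, and the other process has a record $(a,t)$.
If (I) holds for $b$, append $ab$ and delete the record.
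Otherwise, append $b$ and change the record to $(a,tb)$.
\item[(R3)] Two attempts remain, for $a$ and $b$.
If one of these operations, say $a$, has a record and (I) holds for the other, append $ab$ and delete the record.
Otherwise, choose by a fixed rule one that masks the other at $u$, say $b$.
Make $(a,uab)$ the only record and append $b$.
\end{itemize}
The condition $t\trianglelefteq_a u$ is maintained by (P) in (R2), and by masking in (R3).

A sequence of blocks is \emph{proper} if, whenever an attempt is scanned, all earlier operations of its process are already in $\Lambda$.
In a proper sequence, the next attempt of a process that has a record is an attempt for the recorded operation.

\paragraph{When to return}
Suppose that $p$ has just finished an attempt, and let $B$ be the last attempt of $\bar p$ that it has seen, if any.
Process $p$ knows the results of its own reads, and those of all reads of $\bar p$ before $B$.
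It can therefore compute the schedule up to its current attempt, except possibly at one step.
This is a step whose first unplaced attempts are $B$ and an attempt $A$ of $p$ with $A\not\prec B$.
In that case there are two \emph{candidates},
\begin{equation}\label{eq:cand}
S\,\{A,B\}\,S'\qquad\text{and}\qquad S\,\{B\}\,\{A\}\,S',
\end{equation}
where $S'$ lists the later attempts of $p$ as singletons.
Otherwise, there is a single candidate.
Process $p$ returns as soon as its current operation belongs to $\Lambda$ for every candidate.
It returns the response that this operation has for the first candidate.

The true schedule and all candidates are proper, by induction on the execution.
Indeed, the true schedule cut after an attempt is a candidate for that attempt.
Cutting a candidate after an earlier attempt of $p$ gives a candidate for that earlier attempt.
The attempts of $\bar p$ before $B$ lie in $S$, which is part of the true schedule.
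In each case, the return rule ensures that an operation is in $\Lambda$ before the next operation of its process is scanned.

\begin{lemma}\label{lem:cand}
An operation of $p$ that belongs to $\Lambda$ for both candidates in~\eqref{eq:cand} has the same response in both.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the operations of $A$ and $B$, and consider the situation after $S$, with state $u$.
If $a$ or $b$ is already in $\Lambda$, the two candidates have the same effect.
If $a$ has a record and (I) holds for $b$, both append $ab$ and delete the record.
If $b$ has a record and (I) holds for $a$, both append $ba$ and delete the record.

In all other cases, the blocks $\{B\}\{A\}$ append $ba$ and leave no record, while $\{A,B\}$ uses masking.
If it chooses $b$, then it appends $b$ and defers $a$.
The first block of $S'$, if there is one, appends $a$ by (R1), and from then on the candidates coincide.

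If it chooses $a$, then $a$ has response $\rho(u,a)=\rho(ub,a)$, as in the second candidate.
The record becomes $(b,t)$ with $t=uba$, which is the state of the second candidate.
Each further operation of $p$ is handled by (R2), and has the response it would have from $t$.
As long as (I) fails, the updated $t$ remains the state of the second candidate.
Once (I) holds, the record disappears and the two states are related by $\equiv_p$, so all later responses agree as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Necessity is Lemma~\ref{lem:necessary}.
For sufficiency, let $L(E)$ be the sequence $\Lambda$ for the schedule of $E$.
It contains only invoked operations, and it grows by appending when $E$ is extended.
By the return rule and Lemma~\ref{lem:cand}, it contains every completed operation with its actual response.
If one operation precedes another, it is in $\Lambda$ before the other is invoked.
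So the algorithm is strongly linearizable.

Suppose that an infinite execution has finitely many responses.
Then it has a finite number $k$ of operations, and one of them makes infinitely many attempts.
In any candidate, a block containing one of these attempts lengthens $\Lambda$, unless the operation is already in $\Lambda$.
The operation therefore returns after at most $k+1$ attempts, a contradiction.

For a finite type, the relations of Definition~\ref{def:mask} are computable in polynomial time, and the algorithm is computable from them.
\end{proof}

\subsection{Readable Types}

\begin{proof}[Proof of Theorem~\ref{thm:readable}]
For a readable type, $\equiv_p$ is equality.
Moreover, $t\trianglelefteq_a u$ holds exactly when $t\in\{u,ua\}$.
Necessity follows by taking $b$ to be the read operation.
Conversely, the identity relation satisfies (P), and $t=ua$ satisfies (I).
Thus
\begin{equation}\label{eq:read}
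b\text{ masks }a\text{ at }s\iff\rho(sa,b)=\rho(s,b)\text{ and }sab\in\{sb,sba\}.
\end{equation}

Suppose that the type is maskable.
We show that in a proper sequence of blocks, every operation $a$ is in $\Lambda$ after its third attempt.
After its first attempt, $a$ is in $\Lambda$ or has a record $(a,t)$.
If $t=ua$, then (I) always holds, and $a$ is appended no later than its next attempt.
If $t=u$, this equality persists until $a$ is appended or its second attempt is scanned.
That attempt leaves $a$ deferred only if it is paired with an attempt for some $b$ that masks $a$ at $u$ and violates (I).
By~\eqref{eq:read}, this means $uab=uba$.
The new record is then of the first form, so the third attempt suffices.
Each operation thus makes at most six register accesses.

Suppose instead that neither of $a\in O_1$ and $b\in O_2$ masks the other at $s$.
Starting from $s$, let each process apply its operation and then read the state.
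Process $2$ obtains $(\rho(sa,b),sab)$ if it was second.
If it was first, it obtains $(\rho(s,b),sb)$ or $(\rho(s,b),sba)$.
By~\eqref{eq:read}, it can tell these cases apart, and so can process $1$.
Both therefore output the identity of the first process.
They solve consensus by writing their proposals to registers beforehand.
With a lock-free linearizable implementation of the type, this common output would be constant by Lemma~\ref{lem:flp}.
But it differs between the two sequential executions.
\end{proof}

\section{Conclusion}

Whether two processes can solve a finite task is a question about connectivity in finite graphs.
For finite deterministic objects, connectivity still drives the argument, but it acts on infinite tables of answers, and implementability becomes $\Sigma^1_1$-hard.
This shows that the undecidability found in~\cite{BBF26} for two processes has a counterpart that needs neither rounds nor temporal logic.
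It does depend on hidden state and on linearizing in hindsight: for deterministic two-process types, removing either one makes the lock-free problem solvable in polynomial time.

Three questions remain open.
First, the definition of wait-freedom only places the wait-free problem in $\Sigma^1_2$, and we have not determined its exact degree.
Second, our hard types use the identity of the caller.
We do not know whether undecidability persists for finite deterministic types whose operations are the same for both processes.
Third, for types that are not readable, Theorem~\ref{thm:strong} leaves open the decidability of wait-free strongly linearizable implementability.

\end{document}
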